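# Explosive Roots of Boosted Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares boosting builds a vector autoregression (VAR) from zero in small steps and is usually regarded as a shrinkage method. We ask whether the model it fits to a stationary process is itself stationary. With one lag, we find the exact worst-case root at every step and learning rate. At rate 0.1, the large-sample fit is stationary for 27 steps whatever the process, and it can be explosive at step 28. The worst-case root then increases to 2. The same constant is the sharp bound on the ratio of a boosted standard error to its least-squares counterpart. With two lags, the root is unbounded even for two series. For any lag order, we characterize the fits attainable when irrelevant series are added to a given system: up to closure, they are exactly those that forecast no worse than zero.

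## 1 Introduction

Following Sims (1980), a fitted VAR is used for impulse responses, variance decompositions and multi-step forecasts. At long horizons, these require its characteristic roots to lie inside the unit circle. When there are many series, one way to fit the model is least-squares boosting (LS-Boost; Friedman, 2001; Lutz and Bühlmann, 2006). Huang (2022) studies two versions of it, attaches a standard error (s.e.) and a *p*-value to every estimate at every step, and centers the estimates at their large-sample limits.

These limits define a sequence of VARs, which leads to our question: **if the data are stationary, are the boosted VARs stationary, and how large can their roots be?** Huang (2022) discusses model stability in another sense, namely whether the selected variables change with the lag order.

There are reasons to expect stationarity. The path starts at zero, ends at the true model, and lowers the squared error at every step. With one fixed symmetric smoother whose eigenvalues lie in $[0,1]$, boosting shrinks in every eigendirection (Bühlmann and Yu, 2003). But LS-Boost multiplies projections that do not commute, and a long product of them can rotate a residual while barely shortening it. The issue is whether greedy selection permits such a rotation.

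The closest time series results concern other estimators. Yule–Walker fits are stationary (Whittle, 1963). Chakraborty, Lederer and von Sachs (2023) raise the question for lasso-type methods and prove stability of one such estimator. For boosting, Freund, Grigas and Mazumder (2017) bound the distance to least squares, Ehrlinger and Ishwaran (2012) study the selection path, and Klusowski and Siegel (2023) construct dictionaries with slow convergence. We know of no result on the roots of a boosted VAR.

A second line of work concerns projections in a *freely chosen* order. Our norm bound uses the geometry of scaled relative graphs (Ryu, Hannah and Yin, 2022) and is close to the numerical range results of Swartworth et al. (2023). Rotation by repeated projection is the quantum Zeno effect, which also underlies Kopecká and Müller (2014). The idea of generating a group by projecting around loops comes from Kato (1950) and Burgarth et al. (2013). In our problem the order is greedy, the responses are the regressors shifted in time, and a projection may have to include all lags of a series.

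We obtain three results. First, we determine the worst-case root of a boosted VAR(1) at each step. Second, we show that with two lags an ordinary stochastic cycle can give an arbitrarily large root, as early as the second step. Third, we identify all fits attainable by adding irrelevant series. This gives the sharp bound $(1-R^2)^{-1/2}$ over all lag orders, where $R^2$ is the largest one-step coefficient of determination in the system.

Section 2 describes the algorithms. Section 3 treats one lag, and Section 4 treats several. Section 5 discusses the practical meaning of the results, and Section 6 concludes. Proofs are collected in the supplement.

## 2 Two LS-Boost algorithms and their limits

Consider the $d$-dimensional VAR($p$)

$$y_t=\Phi x_t+u_t,\qquad x_t=(y_{t-1}',\dots,y_{t-p}')'.$$

For a $d\times pd$ matrix $\Psi=[\psi_1,\dots,\psi_p]$, let $r(\Psi)$ be the spectral radius of its companion matrix. We call the VAR with coefficients $\Psi$ stationary if $r(\Psi)<1$ and explosive if $r(\Psi)>1$.

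**Assumption 1.** The errors are i.i.d. with mean zero and nonsingular variance $\Omega$. We have $r(\Phi)<1$, and $y_t$ is the stationary solution.

Following Box and Tiao (1977), define the *predictability* $R\in[0,1)$ by

$$R^2=\max_{a\neq0}\frac{\operatorname{Var}(a'\Phi x_t)}{\operatorname{Var}(a'y_t)}.$$

We view random variables as vectors in $L^2$ and write $\mathcal X$ for the span of the entries of $x_t$. A *base space* is the span of the regressors fitted in one step. For LS-Boost1 it is the span of all $p$ lags of one series. For LS-Boost2 it is the span of one lag of one series. The two algorithms coincide when $p=1$.

Fix a learning rate $\nu\in(0,1]$ and put $M_0=I$. For $k\ge1$, the population algorithm is as follows.

*Step 1.* Choose a base space whose orthogonal projection $H_k$ maximizes the *score* $\sum_{i=1}^d\|H_kM_{k-1}y_{it}\|^2$.

*Step 2.* Put $M_k=(I-\nu H_k)M_{k-1}$, and define $\Psi^{(k)}$ by $(I-M_k)y_t=\Psi^{(k)}x_t$.

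A *greedy path* is any resulting sequence of choices, with ties broken arbitrarily.

The sample algorithm uses the columns of the data matrices $\mathbf Y$ and $\mathbf X$, which have $T$ rows. Its estimate is $\tilde{\mathbf A}\mathbf Y$, where $\mathbf X\tilde{\mathbf A}=I-M_k$ is the hat matrix. In Huang (2022), the s.e. of a combination $c$ of the coefficients in equation $i$ is $\hat\sigma_i\|\tilde{\mathbf A}'c\|$.

**Lemma 1.** Fix $k$. Under Assumption 1, almost surely for all large $T$, the first $k$ sample selections form a greedy path, and the estimate differs by $o(1)$ from the corresponding $\Psi^{(k)}$. This remains true after deleting the estimates whose *p*-values exceed a fixed level.

Thus, if $\Psi^{(k)}$ is explosive on every greedy path, the sample fit is explosive with probability tending to one.

## 3 The largest root with one lag

Let $D\subset\mathbb C$ be the closed disc with diameter $[1-\nu,1]$, and define

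$$\kappa_k=\max_{w\in D}|1-w^k|.$$

**Theorem 1.**

(a) For either algorithm, any $p$ and any data, the hat matrix at step $k$ has operator norm at most $\kappa_k$. If $\mathbf X$ has full column rank, each boosted s.e. is at most $\kappa_k$ times the least-squares s.e. computed with the same $\hat\sigma_i$.

(b) Under Assumption 1 with $p=1$, we have $r(\Psi^{(k)})\le\kappa_kR$.

(c) Let $k\ge2$ and $0<R_0<1$. Consider Gaussian VAR(1) processes with $d=k+1$, $R\le R_0$, and a unique greedy path up to step $k$. Over this class, the supremum of $r(\Psi^{(k)})$ is $\kappa_kR_0$. The supremum of the limiting s.e. ratio, over this class and over combinations $c$, is $\kappa_k$.

Hence stationarity at step $k$ is guaranteed for all VAR(1) processes exactly when $\kappa_k\le1$. The boundary is described by the constant

$$t_*=\min_{a>0}\Big\{a+\frac{\arccos^2(e^{-a}/2)}{a}\Big\}\approx2.879.$$

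**Corollary 1.** The sequence $\kappa_k$ is nondecreasing and tends to 2. If $\nu<1$ and $-k\log(1-\nu)\le t_*$, then $\kappa_k\le1$. For $\nu=0.1$, we have $\kappa_k\le1$ if and only if $k\le27$.

For $\nu=0.1$, numerical evaluation gives $\kappa_{50}\approx1.22$, $\kappa_{100}\approx1.46$ and $\kappa_{500}\approx1.84$. The simulations in Huang (2022) use this rate and 500 steps.

**Remark 1.** The extremal process is simple. It has $k$ series that load on two factors, with loadings arranged along an arc. One more series, which we call a *driver*, depends on their lags and has no effect on them. Its covariances with those lags alternate in sign, and this makes the algorithm walk along the arc in order.

**Remark 2.** Suppose $p=1$ and the data are padded with zeros, as in Yule–Walker estimation. Then $\|\mathbf Xa\|=\|\mathbf Ya\|$ for every $a$. The proof of (b) now bounds the fitted root by $\kappa_k$ for every sample, even when $d>T$.

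## 4 The largest root with several lags

### 4.1 A bivariate cycle

With two lags, neither the safe initial period nor the bound 2 survives. Let $O_\theta$ be the rotation of the plane through $\theta\in(0,\pi/6)$. For $0<\rho<1$, consider the stochastic cycle

$$y_t=\rho O_\theta y_{t-1}+u_t,\qquad \Omega=(1-\rho^2)I_2.\tag{1}$$

Both series have unit variance, and the period $2\pi/\theta$ exceeds 12. Put

$$g=\frac{\rho\sin\theta}{\sqrt{1-\rho^2\cos^2\theta}},$$

which tends to 1 as $\rho\to1$.

**Theorem 2.** Fit (1) by LS-Boost1 with $p=2$. The following hold on every greedy path.

(a) If $\nu<1$, then $r(\Psi^{(2)})\ge g\,\{\nu^2(1-\nu)/\sin^2\theta\}^{1/4}$.

(b) Fix $\theta$ and $\nu\le1/2$. If $k\to\infty$ and $k(1-\rho)\to0$, then

$$r(\Psi^{(k)})\longrightarrow\frac1{2\sin\theta}>1.$$

For a sufficiently persistent eight-year cycle in quarterly data, the boosted root therefore stays near 2.56 over a long stretch of the path. The limit does not depend on the learning rate.

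### 4.2 The set of attainable fits

Since $M_k$ is a contraction, every boosted fit belongs to

$$\mathcal E=\{\Psi:\operatorname{Var}(y_t-\Psi x_t)\preceq\operatorname{Var}(y_t)\}.$$

This is the set of VARs that forecast every linear combination of $y_t$ at least as well as zero does. We show that nothing more can be guaranteed once the data set may contain irrelevant series.

An *enlargement* of $y_t$ appends the series $Cy_t+v_t$, where $C$ is a matrix and $v_t$ is a stationary Gaussian VAR($p$) independent of the process $y_t$. The result is again a stationary VAR($p$). The added series have zero true coefficients in the equations for $y_t$.

In an enlargement, the boosted forecast of $y_t$ is uniquely the sum of a term $\Psi x_t$ and a linear function of the lags of $v_t$. We call $\Psi$ the *net coefficient*.

**Theorem 3.** Let $y_t$ satisfy Assumption 1. Fix either algorithm and any $\nu\in(0,1]$.

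(a) The closure of the set of net coefficients, over all enlargements and steps, is $\mathcal E$.

(b) Given $\Psi\in\mathcal E$ and $\eta>0$, there is an enlargement with predictability at most $R+\eta$, and a step $k$, with the following properties. The greedy path is unique up to step $k$. The net coefficient is within $\eta$ of $\Psi$. The largest root of the whole fitted VAR has modulus at least $r(\Psi)-\eta$.

For example, $2\Phi\in\mathcal E$, so boosting can double every coefficient. An AR(1) with coefficient 0.6 can be returned with a coefficient near 1.2.

The proof has two parts. One shows that added series can make the greedy rule carry out any prescribed schedule of paired steps. The other shows that such schedules approximate every contraction of $\mathcal X$, even when all lags of a series must be fitted together.

**Corollary 2.**

(a) Every $\Psi\in\mathcal E$, and hence every $\Psi^{(k)}$, satisfies $r(\Psi)\le(1-R^2)^{-1/2}$.

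(b) Take any process satisfying Assumption 1 with $R>0$, and regard it as a VAR($p$) with $p\to\infty$. Then $\max_{\Psi\in\mathcal E}r(\Psi)\to(1-R^2)^{-1/2}$. Thus (a) is sharp for both algorithms and every $\nu$.

(c) For every fixed $p\ge2$, both algorithms and every $\nu$, the supremum of $r(\Psi^{(k)})$ over stationary processes and steps is infinite.

In particular, every stationary VAR other than white noise has an enlargement whose boosted fit is explosive for some lag order and step.

## 5 Additional discussions on stationarity

*Validation and p-values.* Each step lowers the population loss strictly until the fit equals $\Phi$. With a fixed budget of steps and growing training and validation samples, validation therefore chooses the last step with probability tending to one. Taking $k$ equal to the budget in Theorem 1(c) shows that the validated model can be explosive. By Lemma 1, deleting insignificant estimates does not repair it.

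*Standardization.* Our drivers have large variances, but this is only a convenience. Many noisy copies of a driver have the same effect when all series have unit variance (Section S.5).

*Remedies.* A Yule–Walker refit on all lags of the selected series is stationary by Whittle (1963). When $p=1$, one can instead replay the $k$ selections in reverse order. This does not raise the loss, and the hat operator becomes the contraction $I-M_k^*M_k$. The proof of Theorem 1(b) then bounds the root by $R$.

*Scope.* Our lower bounds concern large-sample fits at finite steps. For a fixed process, $\Psi^{(k)}\to\Phi$ as $k\to\infty$, so the explosion is temporary. The systems in Theorems 1(c) and 3 are constructed worst cases, and we do not bound the size of the enlargement in Theorem 3.

## 6 Conclusions

A boosted VAR can be explosive even when the data are stationary and the learning rate is small. With one lag, the worst-case root at step $k$ is $\kappa_kR$. Over all lag orders and steps, it is $(1-R^2)^{-1/2}$. The roots should therefore be checked before a boosted model is iterated. The exact worst case for a fixed number of series and one lag remains open, as does the frequency of explosive fits in macroeconomic data.

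## References

Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. *Biometrika* 64.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *Journal of the American Statistical Association* 98.

Burgarth, D., Facchi, P., Giovannetti, V., Nakazato, H., Pascazio, S. and Yuasa, K. (2013). Non-Abelian phases from quantum Zeno dynamics. *Physical Review A* 88.

Chakraborty, S., Lederer, J. and von Sachs, R. (2023). Lag selection and estimation of stable parameters for multiple autoregressive processes through convex programming. arXiv:2303.02114.

Ehrlinger, J. and Ishwaran, H. (2012). Characterizing $L_2$Boosting. *Annals of Statistics* 40.

Freund, R. M., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Annals of Statistics* 45.

Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics* 29.

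Halperin, I. (1962). The product of projection operators. *Acta Scientiarum Mathematicarum (Szeged)* 23.

Huang, X. (2022). Boosted *p*-values for high-dimensional vector autoregression. arXiv:2211.02215.

Kato, T. (1950). On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan* 5.

Klusowski, J. M. and Siegel, J. W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Kopecká, E. and Müller, V. (2014). A product of three projections. *Studia Mathematica* 223.

Lutz, R. W. and Bühlmann, P. (2006). Boosting for high-multivariate responses in high-dimensional linear regression. *Statistica Sinica* 16.

Ryu, E. K., Hannah, R. and Yin, W. (2022). Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Mathematical Programming* 194.

Sims, C. A. (1980). Macroeconomics and reality. *Econometrica* 48.

Swartworth, W., Needell, D., Ward, R., Kong, M. and Jeong, H. (2023). Nearly optimal bounds for cyclic forgetting. *Advances in Neural Information Processing Systems* 36.

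Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* 50.

# Supplementary Material: Proofs

## S.1 Proof of Lemma 1

There are finitely many sequences of $k$ base spaces. For each, the scores and coefficients are continuous functions of the second moments of $(y_t,x_t)$. The sample moments converge almost surely by ergodicity. Hence a choice that is strictly inferior in the population is eventually inferior in the sample, and the coefficients converge.

Since $\|\mathbf X\tilde{\mathbf A}\|\le2$, every s.e. is $O(T^{-1/2})$. Every deleted estimate is therefore $O(T^{-1/2})$ too. ∎

## S.2 Proof of Theorem 1

A nonzero point $w=e^{s+i\theta}$ with $|\theta|<\pi/2$ lies in $D$ exactly when

$$e^s+(1-\nu)e^{-s}\le(2-\nu)\cos\theta.\tag{S.1}$$

Thus $\log(D\setminus\{0\})$ is convex, and reducing $|\theta|$ keeps a point in $D$.

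**Part (a).** Take a unit vector $v_0$ and put $v_j=(I-\nu H_j)v_{j-1}$. If some $v_j=0$, then $0\in D$ and $\|v_0-v_k\|=1\le\kappa_k$.

Otherwise, let $\theta_j$ be the angle between $v_{j-1}$ and $v_j$. Since $I-2H_j$ is an isometry,

$$\|v_j-(1-\nu/2)v_{j-1}\|=(\nu/2)\|v_{j-1}\|.$$

Hence $(\|v_j\|/\|v_{j-1}\|)e^{i\theta_j}\in D$. By convexity, the geometric mean of these $k$ points is also in $D$.

The angle $\alpha$ between $v_0$ and $v_k$ is at most $\sum_j\theta_j$. Therefore $w=\|v_k\|^{1/k}e^{i\alpha/k}\in D$, and

$$\|v_0-v_k\|=|1-w^k|\le\kappa_k.$$

The s.e. bound follows from $\tilde{\mathbf A}'c=(I-M_k)'\mathbf X(\mathbf X'\mathbf X)^{-1}c$. This identity also shows that the largest ratio over $c$ is $\|I-M_k\|$.

**Part (b).** Let $a^*\Psi^{(k)}=za^*$ for a complex vector $a\ne0$. Since $I-M_k$ vanishes on $\mathcal X^\perp$,

$$z\,a^*y_{t-1}=(I-M_k)\,a^*\Phi y_{t-1}.$$

Taking norms gives $|z|\,\|a^*y_{t-1}\|\le\kappa_kR\,\|a^*y_t\|$. The two norms are equal by stationarity.

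**Part (c).** We construct the projections, force their order, and then choose the dynamics.

*The projections.* By the maximum principle, every maximizer of $|1-w^k|$ lies on $\partial D$. It is nonzero: when $\nu=1$, the point $\cos\theta\,e^{i\theta}$ with $k\theta=\pi/2$ gives a value above 1.

We may take the argument of the maximizer to be nonnegative. It is then at most $\pi/k$, since otherwise reducing it to $\pi/k$ would give an interior maximizer. By continuity, there are points $w\in\partial D$ with argument $\theta\in(0,\pi/k)$ and $|1-w^k|$ arbitrarily close to $\kappa_k$. Fix one.

Identify the plane with $\mathbb C$. A reflection can send 1 to any unit complex number, so some projection $P_1$ onto a line satisfies $(I-\nu P_1)1=w$. Let $P_j$ project onto that line rotated through $(j-1)\theta$. Then $(I-\nu P_j)w^{j-1}=w^j$, and so

$$\|I-(I-\nu P_k)\cdots(I-\nu P_1)\|\ge|1-w^k|.$$

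For $0<\epsilon<1$, define the positive definite $k\times k$ correlation matrix

$$G_{lj}=(1-\epsilon)\cos((l-j)\theta)+\epsilon\,1\{l=j\}.$$

Let $H_j$ project onto column $j$ of $G^{1/2}$, and put $B=I-(I-\nu H_k)\cdots(I-\nu H_1)$. At $\epsilon=0$, the columns are isometric to unit vectors along the lines above. Thus $\liminf_{\epsilon\to0}\|B\|\ge|1-w^k|$.

*The process.* Fix $0<\rho<R_0$ and an orthogonal matrix $O$. Let $\xi_t^0=\rho O\xi^0_{t-1}+u_t^0$ be Gaussian with $\operatorname{Var}(\xi_t^0)=I_k$. The first $k$ series are $\xi_t=G^{1/2}\xi_t^0$. The last series is

$$\zeta_t=\Lambda(\delta f+\varepsilon_t),\qquad f=b'G^{-1}\xi_{t-1},\qquad b_l=(-1)^l+\nu\sum_{j<l}(-1)^jG_{lj},$$

where $\varepsilon_t$ is independent standard Gaussian white noise. The predictability does not depend on $\Lambda$ and tends to $\rho$ as $\delta\to0$.

*The order of selection.* Suppose series $1,\dots,m-1$ have been selected in order. By induction on $m$,

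$$c_l:=\langle M_{m-1}f,\xi_{l,t-1}\rangle=b_l-\nu\sum_{j<m}(-1)^jG_{lj}.$$

In particular, $c_m=(-1)^m$. Define

$$S_n=\sum_{h=1}^n(-1)^h\cos h\theta=-\frac12+(-1)^n\frac{\cos((n+\frac12)\theta)}{2\cos(\theta/2)}.$$

We have $S_0=0$. Since $k\theta<\pi$, we also have $-1<S_n<0$ for $1\le n<k$. For $n\ge1$, it follows that

$$|c_{m+n}|=1+\nu(1-\epsilon)S_n<1,\qquad |c_{m-n}|=1-\nu\{1+(1-\epsilon)S_{n-1}\}<1.$$

The driver equation contributes $\Lambda^2\delta^2c_l^2$ to the score of series $l$. It contributes $\Lambda^2\delta^2O(\delta^2)$ to the score of the driver itself, because $\varepsilon_{t-1}$ is orthogonal to $\xi_{t-1}$. The other equations contribute at most $k$ to any score. For small $\delta$ and then large $\Lambda$, the unique greedy path is therefore $1,\dots,k$.

*The root.* The driver is never selected, so the nonzero fitted roots are those of the $\xi$ block. In the coordinates $\xi^0$, that block is $\rho OB'$.

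The matrix $B$ does not depend on $O$. By polar decomposition, choose $O$ so that $OB'=(BB')^{1/2}$. The largest root is then $\rho\|B\|$, and the limiting s.e. ratio is $\|B\|$. Letting $\epsilon\to0$, $\rho\uparrow R_0$ and $|1-w^k|\to\kappa_k$ proves the claim. ∎

## S.3 Proof of Corollary 1

The convex set $\log(D\setminus\{0\})$ contains 0. Hence $w\in D$ implies $w^{k/(k+1)}\in D$, and $\kappa_k$ is nondecreasing. Clearly $\kappa_k\le2$. By (S.1), for large $k$ there is a point of $D$ with argument $\pi/k$ and log-modulus $O(k^{-2})$. Therefore $\kappa_k\to2$.

Put $h=-\frac12\log(1-\nu)$ and write $w=e^{-h+\sigma+i\theta}$. Then (S.1) becomes $\cosh\sigma\le\cosh h\cos\theta$, which gives

$$\theta^2/2\le-\log\cos\theta\le\log\cosh h-\log\cosh\sigma\le(h^2-\sigma^2)/2.$$

Thus $w^k=e^{-a+ib}$ with $a=k(h-\sigma)\ge0$, $b=k\theta$ and $b^2\le a(2kh-a)$.

The inequality $|1-w^k|>1$ is equivalent to $2\cos b<e^{-a}$. It forces $|b|>\arccos(e^{-a}/2)$, so $a>0$ and $2kh\ge a+b^2/a>t_*$.

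For $\nu=0.1$, we have $-27\log0.9<2.845<t_*$. At $k=28$, the point $w=0.95+0.05i\in D$ has $|w|^{28}>0.24$ and $2\cos(28\arg w)<0.20$. Hence $\kappa_{28}>1$. ∎

## S.4 Proof of Theorem 2

Write $s=\sin\theta$, $c=\cos\theta$ and $e_j=y_{j,t-1}$. The backward representation of (1) is

$$y_{t-2}=\rho O_\theta'y_{t-1}+\sqrt{1-\rho^2}\,(n_1,n_2)',$$

where $e_1,e_2,n_1,n_2$ are orthonormal. Define

$$f_1=\frac gs\Big(c\,y_{2,t-1}-\frac{y_{2,t-2}}\rho\Big)=ge_1-\sqrt{1-g^2}\,n_2,$$

$$f_2=\frac gs\Big(\frac{y_{1,t-2}}\rho-c\,y_{1,t-1}\Big)=ge_2+\sqrt{1-g^2}\,n_1.$$

The two base spaces have orthonormal bases $(e_1,f_2)$ and $(f_1,e_2)$. Both projections preserve the planes $\operatorname{span}(e_1,n_2)$ and $\operatorname{span}(e_2,n_1)$.

The predictable part of $y_t$ is $\rho O_\theta(e_1,e_2)'$. The score of series $j$ is therefore $\rho^2\|c_j\|^2$, where

$$c_1=(\langle Me_1,e_1\rangle,\langle Me_2,f_2\rangle),\qquad c_2=(\langle Me_1,f_1\rangle,\langle Me_2,e_2\rangle).$$

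Initially $c_1=(1,g)$ and $c_2=(g,1)$. Selecting $j$ subtracts $\nu c_j$ from $c_j$ and $\nu gc_j$ from the other vector.

Let $W_j=(W_{j1},W_{j2})$ be the sum of $\nu c_j$ over the steps that select $j$. The fitted forecast is

$$\rho O_\theta\begin{pmatrix}W_{11}e_1+W_{21}f_1\\ W_{12}f_2+W_{22}e_2\end{pmatrix}.\tag{S.2}$$

In particular, $\det\psi_2=W_{12}W_{21}g^2/s^2$.

**Part (a).** By symmetry, suppose series 1 is selected first. Then $c_1=(1-\nu)(1,g)$ and $c_2=((1-\nu)g,\,1-\nu g^2)$, so series 2 is selected next. Hence $\det\psi_2=\nu^2(1-\nu)g^4/s^2$. This determinant is the product of the four roots.

**Part (b).** Fix a sequence $j_1,\dots,j_m$ and let $\omega_j=\sum_{l:j_l=j}\nu(1-\nu)^{l-1}$. As $\rho\to1$, we have $W_j\to\omega_j(1,1)$ and $c_1+c_2\to2(1-\nu)^m(1,1)$. Also,

$$c_1-c_2=(1-g)\{(1,-1)-(W_1-W_2)\}$$

holds exactly. It follows that

$$\frac{\|c_1\|^2-\|c_2\|^2}{1-g}\longrightarrow-4(1-\nu)^m(\omega_1-\omega_2).$$

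Fix $k_0$. For $\rho$ near 1, each of the first $k_0$ steps thus selects the series with the smaller $\omega_j$ whenever the two differ. Since $\nu\le1/2$, each increment is at least half the preceding one. By induction, at step $k_0$,

$$|\omega_1-\omega_2|\le\nu(1-\nu)^{k_0-1},\qquad\omega_1+\omega_2=1-(1-\nu)^{k_0}.\tag{S.3}$$

To control the later steps, put $A_\pm=\|c_1\pm c_2\|$ and $\gamma_\pm=\nu(1\pm g)/2$. Either selection gives

$$A_\pm^{\rm new}\le(1-\gamma_\pm)A_\pm+\gamma_\pm A_\mp.$$

Therefore $A_+/(1+g)+A_-/(1-g)$ never exceeds its initial value $2\sqrt2$. After $m$ steps, this yields

$$A_-\le3(1-g),\qquad A_+\le3(1-\nu/2)^m+3(1-g).$$

Since $\|c_j\|\le(A_++A_-)/2$, the total movement of $W_1$ and $W_2$ between steps $k_0$ and $k$ is at most $3(1-\nu/2)^{k_0}+3k(1-g)$.

Now $1-g=O(1-\rho)$, and $k_0$ is arbitrary. Together with (S.3), this shows that $W_j\to(\frac12,\frac12)$.

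In the limit, (S.2) is a scalar autoregression for $y_{1t}+iy_{2t}$, with coefficients $-ie^{2i\theta}/(2s)$ and $ie^{i\theta}/(2s)$. Its characteristic polynomial is

$$(z-e^{i\theta})\Big(z+\frac i{2s}\Big).$$

The real system has these roots and their conjugates. Continuity of the spectral radius completes the proof. ∎

## S.5 Proof of Theorem 3

Append six Gaussian series $h_0,\dots,h_5$, independent of $y$. The series $h_0,\dots,h_4$ are independent standard white noises. The series $h_{5,t}$ equals $\eta_0h_{4,t-1}$ plus a further independent standard white noise, with $\eta_0>0$ small.

Call the resulting process $\bar y$, and let $\bar{\mathcal X}\supset\mathcal X$ be the span of its $p$ lags. For a nonzero linear combination $a$ of its series, let $J_a:\mathbb R^p\to\bar{\mathcal X}$ send the $s$th unit vector to $a_{t-s}$. Let $Q_a$ be the projection of $\bar{\mathcal X}$ onto $(\operatorname{ran}J_a)^\perp$. Let $\mathcal S$ be the compact semigroup obtained by closing the set of finite products of the $Q_a$.

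**Lemma 2.** Every linear contraction of $\mathcal X$ is the restriction of an element of $\mathcal S$.

*Proof.* Put $\mathcal Z=\operatorname{ran}Q_{h_0}$. Let $\mathcal G$ consist of the orthogonal maps of $\mathcal Z$ that are restrictions of elements of $\mathcal S$. It contains the identity and is a closed subsemigroup of a compact group. It is therefore a closed subgroup, and we write $\mathfrak g$ for its Lie algebra. For a $p\times p$ matrix $A$, define

$$K(a,A,b)=J_aAJ_b^*-J_bA'J_a^*.$$

*Step 1: $K(a,I,b)\in\mathfrak g$ whenever $a$ and $b$ do not involve $h_0$.* For $\tau\in[0,2\pi]$, let $Q(\tau)$ be the projection associated with the series

$$h_0+\epsilon\{a\sin\tau+b(1-\cos\tau)\}.$$

Put $V(\tau)=J_a\sin\tau+J_b(1-\cos\tau)$.

Start at $v_0\in\mathcal Z$ and project successively along a partition of $[0,2\pi]$. Then

$$v_{j+1}=v_j+\{Q(\tau_{j+1})-Q(\tau_j)\}v_j.$$

As the mesh tends to zero, this converges to the solution of $\dot v=\dot Qv$, with $v(\tau)\in\operatorname{ran}Q(\tau)$. Since $Q\dot QQ=0$, we have $Q\dot v=0$, so $\|v\|$ is constant. The endpoint map $U_\epsilon$ thus belongs to $\mathcal G$.

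Let $z$ be the component of $v$ in $\mathcal Z$. Orthogonality of $v$ to $\operatorname{ran}(J_{h_0}+\epsilon V)$ gives $v=z-\epsilon J_{h_0}V^*z$. Since $\dot v$ lies in that range,

$$\dot z=-\epsilon^2V\frac{d}{d\tau}(V^*z).$$

Consequently,

$$U_\epsilon=I-\epsilon^2\int_0^{2\pi}V\dot V^*d\tau+O(\epsilon^4)=I-\pi\epsilon^2K(a,I,b)+O(\epsilon^4).$$

For $t>0$, the powers $U_\epsilon^{\lfloor t/\epsilon^2\rfloor}$ converge to $\exp\{-\pi tK(a,I,b)\}$ as $\epsilon\to0$. This proves Step 1.

*Step 2: separating the lags.* If $J_a^*J_c=J_a^*J_e=J_b^*J_e=0$, multiplication gives

$$[K(a,A,b),K(c,B,e)]=K(a,AJ_b^*J_cB,e).\tag{S.4}$$

Let $\mathcal A$ be the set of matrices $A$ with $K(h_i,A,h_j)\in\mathfrak g$ for all distinct $i,j\in\{1,2,3\}$. It is a vector space that contains $I$ and is closed under transposition.

In (S.4), take $a=h_i$, $e=h_j$, and $b=c$ equal to the remaining one of the three series. This shows that $\mathcal A$ is closed under products. Taking $b=h_4$ and $c=h_5$ instead shows that it contains $J_{h_4}^*J_{h_5}$, which is $\eta_0$ times the shift matrix. The identity, the shift and its transpose generate all $p\times p$ matrices, so $\mathcal A$ contains them all.

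Finally, take $a=h_1$, $b=c=h_2$ and $e=y_j$ in (S.4). We obtain $K(h_1,A,y_j)\in\mathfrak g$ for every $A$ and $j$. By linearity, $\mathfrak g$ contains $ux^*-xu^*$ for $u=h_{1,t-1}$ and every $x\in\mathcal X$.

*Step 3: contractions.* Given a unit vector $x\in\mathcal X$, rotate the plane spanned by $x$ and $u$ through an angle $\varphi$, and then apply $Q_{h_1}$. This multiplies $x$ by $\cos\varphi$ and fixes its orthogonal complement in $\mathcal X$.

These maps include all reflections of $\mathcal X$, so they generate its orthogonal group. By the singular value decomposition, they generate all its contractions. ∎

Let $q$ be the dimension of a base space: $q=p$ for LS-Boost1 and $q=1$ for LS-Boost2. Call a projection *admissible* if its range would be a base space of some nonzero linear combination of the series in $\bar y$.

**Lemma 3.** Let $P_1,\dots,P_n$ be admissible. There are enlargements of $\bar y$, indexed by $\epsilon>0$, whose greedy path is unique for $2n$ steps and for which

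$$M_{2n}|_{\bar{\mathcal X}}\longrightarrow(I-\nu P_n)^2\cdots(I-\nu P_1)^2\qquad(\epsilon\to0).$$

Their predictability can be made to exceed that of $\bar y$ by an arbitrarily small amount.

*Proof.* Let $a_l$ be the combination associated with $P_l$. Add the twin series

$$\chi_{l,t}^\pm=a_{l,t}+\epsilon e_{l,t}^\pm.$$

The noises $e_l^\pm$ are mutually independent and independent of $\bar y$. Each is the Gaussian AR($q-1$) with the same autocovariances as $a_l$ at lags $0,\dots,q-1$. Its predictability is at most that of $\bar y$.

Let $\tilde{\mathcal X}$ be the span of the lags of $\bar y$ and of all the noises. This space does not depend on $\epsilon$. Write $l^\pm$ for the base spaces of the twins that correspond to $P_l$, and put $\mu=1/(1+\epsilon^2)$.

For each base space $\beta$ of $\bar y$ or of a twin, choose an isometry $E_\beta:\mathbb R^q\to\beta$. For a twin, obtain it by whitening the vector of lags with the inverse square root of its variance. Because the autocovariances match, the component of $E_{l^\pm}$ in $\bar{\mathcal X}$ is $\sqrt\mu\,f_l^*$. Here $f_l:\bar{\mathcal X}\to\mathbb R^q$ satisfies $f_lf_l^*=I$ and $f_l^*f_l=P_l$.

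The noise components of distinct base spaces are orthogonal. Hence:

- For distinct $\beta\in\{m^+,m^-\}$ and $\gamma\in\{l^+,l^-\}$, we have $E_\beta^*E_\gamma f_l=\mu f_mP_l$.
- For $\beta\notin\{l^+,l^-\}$, we have $E_\beta^*E_{l^+}=E_\beta^*E_{l^-}$, and this matrix has operator norm at most $\sqrt\mu$.

*The drivers.* Choose $\lambda_1>\dots>\lambda_n>0$, close together as specified below. The base spaces form a direct sum decomposition of $\tilde{\mathcal X}$. There is therefore a linear map $F:\bar{\mathcal X}\to\tilde{\mathcal X}$ with

$$E_{l^+}^*F=\lambda_lf_l,\qquad E_{l^-}^*F=-(1-\nu\mu)\lambda_lf_l,\qquad E_\beta^*F=0\ \text{ otherwise}.$$

Its range is orthogonal to $\bar{\mathcal X}$, so it involves only lags of the noises.

For each member $b$ of an orthonormal basis of $\bar{\mathcal X}$, add a driver $\Lambda(\delta Fb+\varepsilon_{b,t})$, with new independent standard Gaussian white noises $\varepsilon_b$. This defines an enlargement. The predictability claim follows on letting $\delta\to0$.

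Put $C_\beta=E_\beta^*MF$. The drivers contribute $\Lambda^2\delta^2\|C_\beta\|_F^2$ to the score of $\beta$. While only twins have been selected, they contribute $\Lambda^2\delta^2O(\delta^2)$ to the scores of their own base spaces. The other equations contribute an amount bounded independently of $\Lambda$ and $\delta$.

We take $\delta$ small and then $\Lambda$ large. It thus suffices to show that $1^+,1^-,\dots,n^+,n^-$ are, in turn, the unique maximizers of $\|C_\beta\|_F$. Selecting $\gamma$ changes $C_\beta$ to $C_\beta-\nu E_\beta^*E_\gamma C_\gamma$.

*The induction.* We claim that before round $l$, we have $C_{m^\pm}=\pm\alpha_m^\pm f_m$ and all other $C_\beta$ vanish, where

$$(\alpha_m^+,\alpha_m^-)=\begin{cases}\lambda_m\,(1,\ 1-\nu\mu),&m\ge l,\\ \lambda_m\,(1-\nu+\nu\mu,\ 1-\nu),&m<l.\end{cases}$$

Since $\mu<1$, the $\lambda_m$ can be chosen so close together that, in every round,

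$$\alpha_m^+<\lambda_l,\qquad\alpha_m^-<(1-\nu\mu)\lambda_l\qquad(m\ne l).\tag{S.5}$$

Each $f_m$ has Frobenius norm $\sqrt q$, so $l^+$ is selected. After that step,

$$C_{l^+}=(1-\nu)\lambda_lf_l,\qquad C_{l^-}=-\lambda_lf_l,$$

$$C_{m^\pm}=f_m(\pm\alpha_m^\pm I-\nu\mu\lambda_lP_l)\qquad(m\ne l).$$

By (S.5), the last operator in parentheses has norm less than $\lambda_l$. Every remaining $C_\beta$ has Frobenius norm at most $\nu\sqrt\mu\,\lambda_l\sqrt q$. Hence $l^-$ is selected.

This second step exactly reverses the change in every $C_\beta$ outside the pair. It leaves $C_{l^+}=(1-\nu+\nu\mu)\lambda_lf_l$ and $C_{l^-}=-(1-\nu)\lambda_lf_l$, which completes the induction.

Finally, as $\epsilon\to0$, the projections onto $l^\pm$ converge to $P_l$ on the fixed space $\tilde{\mathcal X}$. ∎

**Completion of the proof.** In any enlargement, the residual of $a'y_t$ has norm at most $\|a'y_t\|$. It is the sum of $a'(y_t-\Psi x_t)$ and an orthogonal term in the lags of $v_t$. Thus every net coefficient lies in the closed set $\mathcal E$.

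Conversely, let $\Psi\in\mathcal E$. Then

$$\|a'(\Phi-\Psi)x_t\|\le\|a'\Phi x_t\|\qquad\text{for all }a.$$

The map $a'\Phi x_t\mapsto a'(\Phi-\Psi)x_t$ is therefore well defined and extends to a contraction of $\mathcal X$. By Lemma 2, it is the restriction of some $M\in\mathcal S$. Hence $(I-M)a'\Phi x_t=a'\Psi x_t$.

Each $Q_a$ is a limit of products of factors $(I-\nu P)^2$ with $P$ admissible. For LS-Boost1, use $(I-\nu P)^{2m}\to I-P$. For LS-Boost2, also cycle through the $p$ lags of $a$. Here we use the theorem of Halperin (1962): powers of a finite product of orthogonal projections converge to the projection onto the intersection of their ranges.

Approximate $M$ by such a product and apply Lemma 3. The net coefficient can then be made arbitrarily close to $\Psi$. With $\eta_0$ and $\delta$ small, the predictability is at most $R+\eta$.

It remains to compare the roots. The drivers are never selected, so they contribute only zero roots. Changing coordinates from $(\bar y,\chi)$ to $(\bar y,e)$ leaves the other roots unchanged.

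In these coordinates, as $\epsilon\to0$, the fit becomes block diagonal with a zero block for $e$. As the product approaches $M$, the block for $\bar y$ becomes block triangular, with $\Psi$ as the block for $y$. Continuity of the spectral radius proves (b), and (a) follows. ∎

*Unit variances.* In Section S.2 or Lemma 3, take $\Lambda^2$ to be an integer. Replace each driver by $\Lambda^2$ copies of its unscaled version, adding independent white noise to each copy so that its variance is 2. This does not raise the predictability.

Now standardize all series. The drivers' total contribution to each score in the construction is halved, and their own lags still have correlation $O(\delta)$ with the other lags. The contribution of the other equations stays bounded. For small $\delta$ and large $\Lambda$, the selections and the nonzero fitted roots are therefore unchanged.

## S.6 Proof of Corollary 2

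Let $L$ be the lag operator, and write $A_\Psi(L)=I-\sum_s\psi_sL^s$.

**Part (a).** We use the root-reflection argument of linear prediction theory. If $z\ne0$ is a root, there is a complex vector $a\ne0$ with $a^*A_\Psi(1/z)=0$. Hence

$$a^*A_\Psi(L)=(1-zL)b(L)$$

for a row polynomial $b$ with $b(0)=a^*$.

Put $v_t=b(L)y_t$. Since $\Psi\in\mathcal E$ and $v_t$ is stationary,

$$\|a^*y_t\|\ge\|v_t-zv_{t-1}\|=|z|\,\|v_t-\bar z^{-1}v_{t-1}\|.$$

The last variable is $a^*u_t$ plus a function of the past. Its norm is therefore at least $\|a^*u_t\|\ge\sqrt{1-R^2}\,\|a^*y_t\|$, which proves (a).

**Part (b).** Let $\Gamma=\operatorname{Var}(y_t)$. Choose $a$ attaining $R$, with $a'\Gamma a=1$, and put $b=\Gamma a$. Then $(\Gamma-\Omega)a=R^2b$. By the Cauchy–Schwarz inequality,

$$\Gamma-\Omega\succeq R^2bb'.$$

Fix $1<z<(1-R^2)^{-1/2}$, and define

$$\varphi(L)=(1-zL)\sum_{s=0}^n(L/z)^s,\qquad A_\Psi(L)=\{I+(\varphi(L)-1)ba'\}A_\Phi(L).$$

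This is a VAR of finite order. Its determinant is $\varphi(L)\det A_\Phi(L)$, so it has the root $z$. Its residual variance is

$$\Omega+(1-R^2)\Big(\sum_s\varphi_s^2-1\Big)bb'.$$

The filter $(1-zL)/(1-L/z)$ has constant gain $z$, so $\sum_s\varphi_s^2\to z^2$ as $n\to\infty$. Since $(1-R^2)(z^2-1)<R^2$, we have $\Psi\in\mathcal E$ for large $n$.

Now let $z$ increase to $(1-R^2)^{-1/2}$. Theorem 3(b) turns these members of $\mathcal E$ into boosted fits, with an arbitrarily small increase in predictability.

**Part (c).** By Theorem 2(a) with $\nu=1/2$, the sets $\mathcal E$ of the cycles (1) contain VAR(2) matrices with arbitrarily large roots. Pad these matrices with zeros to order $p$, and apply Theorem 3(b) with the desired algorithm and learning rate. ∎
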